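# Large Catalogs of Independent Network Services: Non-Reciprocal Externality Lets Bundling Extract Nearly the Full Surplus in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**—A price that is optimal when users expect a social service to succeed may earn nothing when they expect it to fail. This paper determines the profit that a provider with a large catalog can guarantee in every equilibrium by posting one static menu, which may contain lotteries and subsidies. We consider a continuum of users and $n$ independent copies of a product line. Valuations are bounded and smooth, increase with the adoption of the line, and cover unit costs. As $n$ grows, exactly two outcomes are possible. If the externality is *reciprocal*, meaning common to all users and symmetric across goods, the guaranteed profit per line converges to a potential, and the provider must give up the remaining surplus. For every other externality it converges to the full social surplus. The standard content sharing model is of the first kind, and the connectivity sharing model is of the second. Moreover, adding $O_\varepsilon(\log n)$ copies of any one non-reciprocal line lets the provider collect the surplus of $n$ other lines up to $\varepsilon$ per line. When linear connectivity sharing lines are added to linear content sharing services at zero cost, ordinary bundles at posted prices suffice. Separate pricing, pure bundling and nested menus can all fall short of the optimal guarantee by an arbitrarily large factor.

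## 1 Introduction

A provider of mobile devices often sells many social services, each of which becomes more valuable as more users join it. Wang, Duan and Zhang [1] distinguish two kinds. In *connectivity sharing*, the owners of a device supply the coverage that service subscribers use. In *content sharing*, the subscribers create value for one another. They compare separate, bundled and hybrid pricing in both models and find that low costs favor bundling.

This comparison depends on which equilibrium the users play. In the connectivity model of [1], a user with mobility $\alpha\in[0,1]$ values the bundle at $1-\alpha+\alpha D$, where $D$ is the demand. At the optimal price of $1$, full adoption is an equilibrium and the provider collects the whole surplus. Zero adoption is an equilibrium at the same price. The analysis in [1] selects the larger demand and leaves open how the provider can secure it.

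Two benchmarks suggest different answers. Without externality, bundling many independent goods extracts almost the full surplus [2], [3]. With positive externality, a seller of one good who must exclude bad equilibria has to reward users for joining a network that they expect to be small. This *coordination rent* remains even when valuations are known [4]. Our first question is therefore whether a large catalog can remove the coordination rent, as it removes the rent due to private information. Our second is whether the answer depends on the kind of sharing that creates the externality.

We answer both questions, optimizing over all static menus under the assumptions of Section 2. The contributions are as follows.

- *Exact guarantee for content sharing:* In Section 3, we show that under reciprocal externality and low costs, every menu has an equilibrium whose profit is at most a potential. A nested menu attains this bound per line as the catalog grows. With linear externality, the provider loses exactly half of the network value.

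- *Connectivity sharing as a coordination tool:* In Section 4, we add $O_\varepsilon(\log n)$ connectivity sharing lines to $n$ independent content sharing services, all linear and costless. An explicit menu of ordinary bundles then collects the surplus of the content services, up to $O(\varepsilon)$ per service, in every equilibrium. Products of total value $O(\log n)$ thus raise the guaranteed profit by an amount of order $n$.

- *A complete dichotomy:* In Section 5, we prove our main result, Theorem 5.1. Under low costs, the guaranteed profit per line converges to the full surplus for *every* non-reciprocal externality. This includes a single service whose users merely differ in how much they care about the network. We also show that separate pricing and nested menus can lose an arbitrarily large factor.

The closest earlier work concerns contracts that must succeed in every equilibrium. Segal [4] derives the optimal divide-and-conquer contracts under complete information, and Bernstein and Winter [5] allow heterogeneous externalities. Halac, Lipnowski and Rappoport [6] study personalized prices for one network good with private values. In these papers each agent's trade is one-dimensional. It is also known that payments contingent on realized adoption can remove bad equilibria [7], [8]. We exclude such payments, as [4]–[6] do, and show that a large catalog can often replace them. Optimal mechanisms for one network good are studied in [9], and bundling under network externality in [10]. Guérin, de Oliveira and Weber [11] ask when bundling two services raises their lowest stable adoption level at given costs. Choi, Jeon and Whinston [12] show that tying can use unextracted consumer surplus to build a network. In our menus, the added products are worth only a vanishing fraction of the profit that they secure. To our knowledge, neither the dichotomy nor this use of non-reciprocal externality has appeared before.

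Several of our tools are borrowed. The upper bound uses potential games [13], [14], which Chan [15] applies to platform pricing. The matching menu combines the ideas of [2] and [4]. The use of a small reward to unravel a long sequence of small steps comes from Abreu and Matsushima [16] and the traveler's dilemma [17]. Our new step is to generate that reward from the externality itself, and to show that this is possible whenever the externality is not reciprocal.

## 2 System Model

A monopoly provider faces a unit mass of users. A *product line* consists of $d$ goods, such as a device and its service. An allocation $x\in X$ lists the probabilities of receiving these goods. The set $X\subseteq[0,1]^d$ is compact and convex, has nonempty interior, and contains $\mathbf 0$ and $\mathbf 1$. The *demand* $D\in X$ is the average allocation.

A user has a private type $\theta$ and values the goods at $v(\theta,D)\in\mathbb R^d$. We measure values and prices net of unit costs, so the average price is the profit. Write $\bar v(D)=\mathbb E\,v(\theta,D)$. We always assume (A1) and (A2), and say when we use (A3).

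- **(A1) Regularity.** The function $v$ is bounded, and is continuous in $D$ uniformly in $\theta$. It is twice continuously differentiable in the interior of $X$. Its first and second derivatives are bounded, uniformly in $\theta$, on compact subsets of the interior.
- **(A2) Positive externality.** Every coordinate of $v(\theta,D)$ is nondecreasing in $D$.
- **(A3) Low costs.** We have $v\ge0$, as for desirable goods with zero marginal cost.

At zero cost, the two models of [1] are the following lines, where good 1 is the device and good 2 is the service:

$$\text{connectivity sharing:}\quad v=(1-\alpha,\ \alpha D_1),\qquad X=[0,1]^2, \tag{1}$$

$$\text{content sharing:}\quad v=(R_1,\ R_2+\lambda D_2),\qquad X=\{x\in[0,1]^2: x_2\le x_1\}. \tag{2}$$

A *catalog* consists of several lines. A user's types $\theta_j$ for different lines are independent unless stated otherwise. In Stage I, the provider posts a *menu*. This is a compact set of options $(x_1,\dots,x_n,p)$ that contains the null option. The menu is the same for all users and does not depend on realized demand. Prices may be negative. In Stage II, each user chooses an option, possibly at random, to maximize

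$$\sum_j x_j\cdot v_j(\theta_j,D_j)-p .$$

The choices form an *equilibrium* if $\mathbb E\,x_j=D_j$ for every $j$.

Let $\Gamma(D)$ be the set of pairs $(\mathbb E\,x,\mathbb E\,p)$ generated by best responses to the demand profile $D$. This correspondence has nonempty convex values and a closed graph, because integration preserves upper semicontinuity for bounded correspondences [18]. An equilibrium therefore exists by Kakutani's theorem.

The *guaranteed profit* of a menu is the infimum of its profit over all equilibria. For $n$ copies of one line, let $\Pi_n$ be the supremum of the guaranteed profit over all menus. Under (A3), the full surplus of a line is

$$W=\mathbf 1\cdot\bar v(\mathbf 1).$$

Since users can decline to buy, $\Pi_n\le nW$.

**Definition 2.1.** A line is *reciprocal* if both of the following hold:

1. The distribution of $v(\theta,D)-\bar v(D)$ does not depend on $D$.
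2. The Jacobian of $\bar v$ is symmetric throughout the interior of $X$.

A reciprocal line has a *potential* $K$ on $X$, with $\nabla K=\bar v$ and $K(\mathbf 0)=0$. In particular,

$$K(\mathbf 1)=\int_0^1\mathbf 1\cdot\bar v(s\mathbf 1)\,ds. \tag{3}$$

By (A2), $K(\mathbf 1)<W$ unless the line has no externality.

Line (2) is reciprocal. Line (1) is not, since device owners benefit service users and receive nothing from them. The multiplicative model $v=\theta D$ of Rohlfs [19] is also non-reciprocal whenever $\theta$ is not constant.

## 3 Guaranteed Profit for Content Sharing Services

This section treats all reciprocal lines. We first give a bound that no menu can exceed.

**Proposition 3.1.** *Consider $n$ reciprocal lines that satisfy (A3), with potentials $K_1,\dots,K_n$. Every menu has an equilibrium with profit at most $\sum_jK_j(\mathbf 1)$.*

**Proof:** Let $R_1,\dots,R_n$ be independent, with $R_j$ distributed as $v_j(\theta_j,D_j)-\bar v_j(D_j)$. At every demand profile, the users' values have the same joint distribution as $(R_j+\bar v_j(D_j))_j$. We may therefore treat $R$ as the type. For a randomized choice rule $(x,p)$, put $D_j=\mathbb E\,x_j$ and

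$$\Psi=\mathbb E\Big[\sum_jR_j\cdot x_j-p\Big]+\sum_jK_j(D_j).$$

The attainable pairs $(D,\mathbb E[\sum_jR_j\cdot x_j-p])$ form a compact convex set. Hence some rule $(x,p)$ maximizes $\Psi$.

Let $(x',p')$ be a best response to the demand $D$ of this rule. The derivative of $\Psi$ in the direction of $(x',p')$ is

$$\mathbb E\Big[\sum_j(R_j+\bar v_j(D_j))\cdot(x_j'-x_j)-(p'-p)\Big]\le0 .$$

The integrand is nonnegative, so it vanishes almost surely. Thus $(x,p)$ is an equilibrium.

The null rule has $\Psi=0$, which gives $\mathbb E\,p\le\sum_j\big(\mathbb E[R_j\cdot x_j]+K_j(D_j)\big)$. Finally, $\mathbb E R_j=0$ and (A3) imply

$$K_j(\mathbf 1)-K_j(D_j)-\mathbb E[R_j\cdot x_j]=\int_0^1\mathbb E\Big[(\mathbf 1-x_j)\cdot\big(R_j+\bar v_j(D_j+s(\mathbf 1-D_j))\big)\Big]ds\ \ge\ 0 .\qquad\blacksquare$$

The provider can approach this bound by selling increasing fractions of the grand bundle. Each additional fraction is priced at the value it has when all users hold the preceding fractions.

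**Theorem 3.1.** *For a reciprocal line that satisfies (A3), $\lim_{n\to\infty}\Pi_n/n=K(\mathbf 1)$.*

**Proof:** Proposition 3.1 gives the upper bound. For the lower bound, let $f(s)=\mathbf 1\cdot\bar v(s\mathbf 1)$, which is continuous and nondecreasing. Fix $N$ and $\varepsilon>0$. For $\tau=0,\dots,N$, option $\tau$ allocates $(\tau/N)\mathbf 1$ on every line at the price

$$\frac nN\sum_{\sigma<\tau}\big(f(\sigma/N)-2\varepsilon\big).$$

In any equilibrium, all lines have the same demand $s\mathbf 1$. Call a user *regular* if his value for the grand bundle exceeds $n(f(s)-\varepsilon)$. By Chebyshev's inequality, the other users have mass at most some $\eta_n\to0$, uniformly in $s$.

Let $\tau$ be the lowest option chosen by a positive mass of regular users. Then $s\ge\tau/N-\eta_n$, so $f(s)\ge f(\tau/N)-\varepsilon$ for large $n$. If $\tau<N$, every regular user strictly prefers $\tau+1$ to $\tau$, a contradiction. Almost all regular users therefore choose $N$. Let $n\to\infty$, and then let $N\to\infty$ and $\varepsilon\to0$. $\blacksquare$

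For line (2), the limit is $\mathbb ER_1+\mathbb ER_2+\lambda/2$. Bundling recovers all of the intrinsic value but only half of the network value.

## 4 Guaranteed Profit with Connectivity Sharing Services

We now show that a few connectivity sharing lines recover the other half. All costs are zero in this section.

There are $n$ content sharing services with values $R_j+\lambda_jD_j$. The $R_j\in[0,1]$ are independent, and $0\le\lambda_j\le\lambda$ for some $\lambda\ge1$. The provider also sells $2m$ lines of the form (1). Each user has one mobility factor $\alpha$, uniform on $[0,1]$ as in [1], which applies to all $2m$ lines. For $\varepsilon\in(0,1)$, set

$$\kappa=\Big\lceil\frac{4\lambda^2}{\varepsilon}\Big\rceil,\qquad \eta=\frac{\varepsilon}{4\kappa},\qquad B=\Big\lceil\frac{\ln(n+2)}{\kappa\eta^2}\Big\rceil,\qquad m=\kappa B .$$

Thus $m=O(\lambda^4\varepsilon^{-4}\log n)$.

Form $N=\lfloor n/B\rfloor$ blocks of $B$ content services, and leave the remainder unsold. Choose sets $S_{-1},S_0,\dots,S_N$, each consisting of $m$ connectivity lines, such that

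$$\big|\,|S_\tau\cap S_\sigma|-m/2\,\big|\le\eta m\qquad(\tau\ne\sigma). \tag{4}$$

To see that such sets exist, pair the $2m$ lines and let each set take one line from every pair at random. By Hoeffding's inequality, (4) fails with probability at most $(N+2)(N+1)e^{-2\eta^2m}<1$.

Besides the null option, the menu has plans $\tau=0,\dots,N$. Plan $\tau$ contains:

- the content services in blocks $1,\dots,\tau$;
- the *devices* of the lines in $S_\tau$;
- the *connectivity services* of the lines in $S_{\tau-1}$.

Its price is the sum of $\mathbb ER_j+\lambda_j-4\varepsilon$ over its content services.

The users of plan $\tau$ supply exactly the networks to which plan $\tau+1$ gives access. Any plan with many users thus makes the next plan attractive.

**Theorem 4.1.** *In every equilibrium of this menu, at least a fraction $1-\eta$ of the users choose plan $N$, and the profit is at least*

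$$\sum_{j=1}^n(\mathbb ER_j+\lambda_j)-5\varepsilon n-(1+\lambda)B .$$

**Proof:** Plan 0 is free and has positive value when $\alpha<1$, so almost every user takes a plan. Let $w_\tau$ be the mass of users on plan $\tau$, and put $w_{-1}=0$. The connectivity goods in plan $\tau$ are worth

$$(1-\alpha)m+\alpha\sum_\sigma w_\sigma|S_{\tau-1}\cap S_\sigma| .$$

By (4), the sum is within $\eta m$ of $m(1+w_{\tau-1})/2$.

Call a user *regular* if $\sum_j(R_j-\mathbb ER_j)\ge-\varepsilon B$ in every block. We have $\varepsilon^2B\ge16\kappa\ln(n+2)$. By Hoeffding's inequality, the other users have mass at most

$$ne^{-2\varepsilon^2B}\le e^{-31\kappa}\le\kappa^{-2}\le\eta .$$

Let $\tau$ be the lowest plan chosen by a positive mass of regular users, and suppose that $\tau<N$. The plans below $\tau$ have total mass at most $\eta$. Hence $w_{\tau-1}\le\eta$, and each service in block $\tau+1$ has demand at least $1-w_\tau-\eta$. A regular user who moves from $\tau$ to $\tau+1$ gains at least

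$$B\big(3\varepsilon-\lambda(w_\tau+\eta)\big)+\alpha m\Big(\frac{w_\tau-\eta}{2}-2\eta\Big)\ \ge\ B\Big(2\varepsilon+\Big(\frac{\alpha\kappa}{2}-\lambda\Big)w_\tau\Big),$$

where we used $(\lambda+5\kappa/2)\eta\le\varepsilon$.

This gain must be nonpositive for the regular users on plan $\tau$. It follows that $w_\tau\ge2\varepsilon/\lambda$, and that all of these users have $\alpha<2\lambda/\kappa\le\varepsilon/(2\lambda)$. The second fact gives $w_\tau\le\eta+\varepsilon/(2\lambda)<2\varepsilon/\lambda$, which contradicts the first. So almost all regular users choose plan $N$.

The price of plan $N$ is at least $\sum_j(\mathbb ER_j+\lambda_j)-4\varepsilon n-(1+\lambda)B$. Any other plan is cheaper by at most $(1+\lambda)n$, and $\eta(1+\lambda)\le\varepsilon$. $\blacksquare$

Sold on their own, the content services guarantee at most $\sum_j(\mathbb ER_j+\lambda_j/2)$ by Proposition 3.1, and the connectivity lines at most $2m$. For fixed $\lambda$ and $\varepsilon$, selling them together therefore adds at least $\sum_j\lambda_j/2-5\varepsilon n-O(\log n)$.

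The gain arises because the same reward is used at every step. In Theorem 3.1, a discount on an early fraction is kept by every user who buys a later one, so the discounts accumulate. Here a user who moves up exchanges one set of networks for another, and no plan contains more than $m$ connectivity services.

## 5 Generalization to All Non-Reciprocal Externalities

Section 4 relies on a device that only supplies the externality and a service that only consumes it. We now show that any failure of reciprocity is enough, even in a line with a single good.

**Theorem 5.1.** *For every line that satisfies (A1)–(A3),*

$$\lim_{n\to\infty}\frac{\Pi_n}{n}=\begin{cases}\displaystyle\int_0^1\mathbf 1\cdot\bar v(s\mathbf 1)\,ds, & \text{if the line is reciprocal},\\[3mm] \mathbf 1\cdot\bar v(\mathbf 1), & \text{otherwise}.\end{cases}$$

For example, let the externality degree $\lambda$ in (2) be a bounded, nonnegative and nonconstant part of the user's type. The variance of $R_2+\lambda D_2$ then changes with $D_2$, so the line is not reciprocal. The limit is $\mathbb ER_1+\mathbb ER_2+\mathbb E\lambda$, however small the dispersion of $\lambda$ is. The catalog size needed to approach the limit does depend on that dispersion.

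The first case is Theorem 3.1. We prove the second in the next two subsections. A *price list* $P$ for one line is a nonempty compact subset of $X\times\mathbb R$. Its *indirect utility* is $\varphi_P(v)=\max_{(x,p)\in P}(x\cdot v-p)$, and $\Gamma_P$ denotes its best-response correspondence, as in Section 2.

### 5.1 Rewarding Users Who Are One Step Ahead

Adding a small multiple of a function $\chi$ to an indirect utility shifts the allocation of a user with value $v$ in the direction $\nabla\chi(v)$. For polynomials $\chi,\chi'$ on $\mathbb R^d$ and an interior demand $D$, define

$$e(\chi)=\mathbb E\,\nabla\chi(v(\theta,D)),\qquad b(\chi)=\nabla_D\,\mathbb E\,\chi(v(\theta,D)),\qquad A(\chi,\chi')=b(\chi)\cdot e(\chi').$$

The vector $e(\chi')$ is the shift in demand when the population holds $\chi'$. The number $A(\chi,\chi')$ is the average benefit of this shift to a user who holds $\chi$.

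**Lemma 5.1.** *If a line is not reciprocal, there are an interior demand $D^\circ$ and polynomials $\chi_1,\chi_2$ such that the matrix $A_{il}=A(\chi_i,\chi_l)$ at $D^\circ$ satisfies $A_{21}>A_{12}$ and $A_{11}+A_{22}>0$.*

The proof is in Appendix A. The next lemma replaces the sets $S_\tau$ by rotations in the plane spanned by $\chi_1$ and $\chi_2$.

**Lemma 5.2.** *For such a matrix $A$, there is a random sequence of unit vectors $a(0),a(1),\ldots\in\mathbb R^2$ with*

$$\mathbb E[a(\tau)\cdot Aa(\sigma)]=k(\tau-\sigma),$$

*where $k$ is bounded and is strictly increasing on $(-\infty,1]$.*

**Proof:** Put $c_+=(A_{11}+A_{22})/2$ and $c_-=(A_{21}-A_{12})/2$. Both are positive. Let

$$\vartheta=\arctan(c_+/c_-)\in(0,\pi/2),\qquad \beta=2\vartheta/\pi\in(0,1),$$

and choose $h>0$ with $\vartheta+2/h<\pi/2$. Let $\xi$ have the Gamma distribution with shape $\beta$ and rate $h$. Let $\psi$ be independent of $\xi$ and uniform on $[0,2\pi]$. Set

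$$a(\tau)=\big(\cos(\xi\tau+\psi),\ \sin(\xi\tau+\psi)\big).$$

Averaging first over $\psi$ and then over $\xi$ gives

$$k(u)=\mathbb E[c_+\cos\xi u+c_-\sin\xi u]=\operatorname{Re}\big[(c_+-ic_-)(1-iu/h)^{-\beta}\big].$$

Hence

$$k'(u)=\frac\beta h\operatorname{Re}\big[(c_-+ic_+)(1-iu/h)^{-\beta-1}\big],$$

which has the sign of $\cos\big(\vartheta+(\beta+1)\arctan(u/h)\big)$. For $u\le1$, this angle is greater than $\vartheta-(\beta+1)\pi/2=-\pi/2$ and at most $\vartheta+2/h<\pi/2$. So $k'(u)>0$. $\blacksquare$

We now turn these vectors into price lists. The plan $T$ chosen by a user may depend on all of his values, and the lemma allows for this.

**Lemma 5.3.** *Fix a non-reciprocal line. There are constants $\delta,C,r_0>0$ with the following property. Let $0<r\le r_0$, $N\ge1$ and $L\ge r^{-2}\ln(N+2)$. For $L$ copies of the line, there are price lists $P_{j,\tau}$, where $1\le j\le L$ and $0\le\tau\le N$, whose prices and indirect utilities are at most $C$ in absolute value and which satisfy (5) below.*

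*Let $T\in\{0,\dots,N\}$ have any joint distribution with the types. Suppose that on each copy $j$ every user takes a best option of $P_{j,T}$ given $D_j$, and that $D_j$ is the resulting demand. Put $Z_\tau=\sum_j\varphi_{P_{j,\tau}}(v(\theta_j,D_j))$. Then for all $\tau<N$,*

$$\mathbb E[Z_{\tau+1}-Z_\tau]\ \ge\ r^2L\big(\delta\Pr(T=\tau)-C\Pr(T<\tau)-Cr\big). \tag{5}$$

The proof is in Appendix B. The constants do not depend on $N$, so logarithmically many lines can support all $N$ steps.

### 5.2 Extracting the Surplus

Say that a price list $P$ *secures $(s,\pi)$ with tolerance $\rho$* if

$$\mathbb E\,\varphi_P(v(\theta,D))\ge s\quad\text{and}\quad\pi'\ge\pi$$

whenever $(D',\pi')\in\Gamma_P(D)$ and $\|D'-D\|_\infty\le\rho$. That is, in every approximate equilibrium of $P$, users obtain at least $s$ on average and the provider obtains at least $\pi$. The next result lets the provider collect both amounts.

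**Proposition 5.1.** *Fix a non-reciprocal line and numbers $C_0,\rho,\varepsilon>0$. There is a constant $C_1$ such that the following holds for every $n\ge2$. Take any $n$ lines with price lists $P_j$ that secure $(s_j,\pi_j)$ with tolerance $\rho$. Suppose that $s_j$, $\pi_j$, and the prices and indirect utilities of $P_j$ are at most $C_0$ in absolute value. After adding at most $C_1\ln n$ copies of the non-reciprocal line, the provider can guarantee*

$$\sum_{j=1}^n(s_j+\pi_j)-4\varepsilon n-C_1\ln n .$$

The proof is in Appendix C.

**Proof of Theorem 5.1:** Suppose that the line is not reciprocal, and fix $\varepsilon>0$. Let $P=\{(\mathbf 1,0)\}$. By continuity of $\bar v$ at $\mathbf 1$, this list secures $(W-\varepsilon,0)$ with some tolerance $\rho>0$. Set aside $\lceil C_1\ln n\rceil$ of the $n$ copies to serve as the added lines, and apply Proposition 5.1 to the others. This gives $\liminf\Pi_n/n\ge W-5\varepsilon$. Since $\Pi_n\le nW$ and $\varepsilon$ is arbitrary, the limit is $W$. $\blacksquare$

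The same price list works when the $n$ lines differ, and they may all be reciprocal.

**Corollary 5.1.** *Fix a non-reciprocal line and $\varepsilon>0$. Consider any $n$ lines that satisfy (A3), with a common bound on values, a common modulus of continuity, and full surpluses $W_j$. With $O(\log n)$ added copies of the non-reciprocal line, the provider can guarantee $\sum_jW_j-\varepsilon n-O(\log n)$. The constants depend only on the added line, $\varepsilon$, the bound and the modulus.*

### 5.3 Comparison with Separate, Bundled and Nested Pricing

A menu is *nested* if its allocations are totally ordered coordinate by coordinate. Pure bundling is nested, and so is hybrid pricing with a basic package and a larger one. The menu of Theorem 3.1 is nested, as is every menu for a single good.

**Proposition 5.2.** *Consider $n$ copies of a service with value $\theta D^\gamma$, where $\gamma>0$ and $\theta\ge0$ is bounded with mean $\mu>0$. Split the services into any groups, and sell each group through its own nested menu. Then some equilibrium has profit at most $n\mu/(1+\gamma)$.*

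The proof is in Appendix D. If $\theta$ is not constant, Theorem 5.1 gives $\Pi_n/n\to\mu$. Unrestricted menus therefore beat all of these schemes, including separate pricing with lotteries, by an asymptotic factor of at least $1+\gamma$. The factor is $2$ for linear externality and is unbounded as $\gamma$ grows.

### 5.4 High Device and Service Costs

Proposition 5.1 does not use (A3), so it also applies when some users should not be served.

**Corollary 5.2.** *Suppose that a non-reciprocal line has a price list whose equilibria all give the same average user utility $s^*$ and the same profit $\pi^*$. Then $\liminf\Pi_n/n\ge s^*+\pi^*$, whether or not (A3) holds.*

**Proof:** The graph of $\Gamma_P$ is compact and $\mathbb E\,\varphi_P(v(\theta,D))$ is continuous in $D$. For every $\varepsilon>0$, the list therefore secures $(s^*-\varepsilon,\pi^*-\varepsilon)$ with some positive tolerance. Otherwise, approximate equilibria that violate these bounds would have a subsequence converging to an equilibrium with different payoffs. Now argue as for Theorem 5.1. $\blacksquare$

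For example, take line (1) with uniform mobility and arbitrary unit costs $c_1,c_2$. If the efficient coverage is $D_1^*$, it is efficient to give the device to users with $\alpha\le D_1^*$ and the service to users with $\alpha D_1^*\ge c_2$. The separate gross prices $1-D_1^*$ and $c_2$ implement this allocation with unique payoffs. For independent copies of this line, $\Pi_n/n$ thus converges to the maximum welfare at all costs.

We do not determine the limit for general lines with high costs. The remaining cases are reciprocal lines that violate (A3), and non-reciprocal lines for which the price lists of Corollary 5.2 do not approach the maximum welfare.

## 6 Conclusions

We have determined the profit per line that a provider can guarantee in every equilibrium from a large catalog of independent, low-cost network services. Under reciprocal externality, as in the content sharing model of [1], a coordination rent remains, and a nested menu is asymptotically optimal. Under every other externality, the rent vanishes. The provider can then design plans whose users improve the next plan up, and logarithmically many lines suffice for this purpose.

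The results are asymptotic, and we have not optimized the constants. Finite user populations, externalities between different lines, and the high-cost cases at the end of Section 5.4 remain open.

## Appendix A: Proof of Lemma 5.1

Suppose first that $A(\chi,\chi')=A(\chi',\chi)$ for all polynomials and all interior demands. We show that the line is then reciprocal.

For the coordinate function $v_k$, the vector $e(v_k)$ is the $k$th unit vector and $b(v_k)=\nabla\bar v_k$. The identity $A(v_k,v_l)=A(v_l,v_k)$ thus says that the Jacobian of $\bar v$ is symmetric. Given this, the identity $A(\chi,v_k)=A(v_k,\chi)$ becomes

$$\frac{\partial}{\partial D_k}\mathbb E\,\chi(v(\theta,D))=\sum_l\frac{\partial\bar v_l}{\partial D_k}(D)\;\mathbb E\,\partial_l\chi(v(\theta,D)). \tag{6}$$

Fix an interior point $D'$, and apply (6) at $D'$ to the polynomial $\chi(\,\cdot-\bar v(D'))$. By the chain rule, the gradient of

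$$D\mapsto\mathbb E\,\chi\big(v(\theta,D)-\bar v(D)\big)$$

vanishes at $D'$. So all moments of $v(\theta,D)-\bar v(D)$ are constant in the interior of $X$, and by continuity on all of $X$. A bounded random vector is determined in distribution by its moments. Hence the line is reciprocal.

A non-reciprocal line therefore has an interior point $D^\circ$ and polynomials $\chi,\chi'$ with

$$\Omega(\chi,\chi'):=A(\chi',\chi)-A(\chi,\chi')\ne0 .$$

In particular $b$ is not identically zero, so the Jacobian of $v(\theta,\cdot)$ at $D^\circ$ is not almost surely zero. Its entries are nonnegative by (A2). For $\chi_0=\sum_kv_k$, the number $A(\chi_0,\chi_0)$ is the expected sum of these entries, and is therefore positive.

The function $t\mapsto\Omega(\chi_0+t\chi,\chi')$ is affine and not constant. We can thus choose a small $t$ such that $\chi_1=\chi_0+t\chi$ has $A(\chi_1,\chi_1)>0$ and $\Omega(\chi_1,\chi')\ne0$. Finally, let $\chi_2=t'\chi'$. Choose the sign of $t'$ so that $A_{21}-A_{12}=\Omega(\chi_1,\chi_2)>0$, and choose $|t'|$ small enough that $A_{11}+A_{22}>0$. $\blacksquare$

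## Appendix B: Proof of Lemma 5.3

Take $D^\circ$, $\chi=(\chi_1,\chi_2)$ and $A$ from Lemma 5.1, and $k$ from Lemma 5.2. Put $\delta=k(1)-k(0)>0$. Subtracting constants from $\chi$ does not change $A$, so we may assume that $\mathbb E\,\chi(v(\theta,D^\circ))=0$. All implied constants below depend only on the line.

*Choice of vectors.* Draw $L$ independent copies $a_j(\cdot)$ of the sequence in Lemma 5.2. By Hoeffding's inequality, the bounds

$$\Big|\frac1L\sum_ja_j(\tau)\cdot Aa_j(\sigma)-k(\tau-\sigma)\Big|\le3\|A\|r\qquad(0\le\tau,\sigma\le N) \tag{7}$$

fail with probability at most $2(N+1)^2e^{-9Lr^2/2}<1$. Fix a realization that satisfies (7).

*Choice of price lists.* Let $\mathcal V$ be a compact box that contains all values. Choose $\Lambda$ larger than the norm of the Hessian of $a\cdot\chi$ on $\mathcal V$, for all unit vectors $a$. Define

$$\varphi_a(u)=D^\circ\cdot u+r\Big(\frac\Lambda2\|u-\bar v(D^\circ)\|^2+a\cdot\chi(u)\Big).$$

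This function is strictly convex on $\mathcal V$, and $\nabla\varphi_a=D^\circ+O(r)$. For small $r_0$, the gradient lies in a fixed closed ball around $D^\circ$ inside the interior of $X$. Consider the list

$$\big\{\big(\nabla\varphi_a(u),\ u\cdot\nabla\varphi_a(u)-\varphi_a(u)\big):u\in\mathcal V\big\}.$$

By strict convexity, a user with value $v$ has the unique best option $u=v$ and obtains $\varphi_a(v)$. Prices and utilities are $O(1)$. Let $P_{j,\tau}$ be this list with $a=a_j(\tau)$.

*Dependence between the plan and the types.* Let $\iota_j=\sqrt{I(T;\theta_j)}$, where $I$ is mutual information. Since the types are independent,

$$\sum_jI(T;\theta_j)\le I(T;\theta_1,\dots,\theta_L)\le\ln(N+1).$$

The Cauchy–Schwarz inequality then gives

$$\sum_j\iota_j\le\sqrt{L\ln(N+1)}\le rL. \tag{8}$$

By Pinsker's inequality, the joint distribution of $(T,\theta_j)$ is within total variation distance $\iota_j$ of the product of its marginals. So a bounded function of $T$ and a bounded function of $\theta_j$ have covariance $O(\iota_j)$.

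*Demands.* Write $V_j=v(\theta_j,D_j)$ and $\bar a_j=\mathbb E\,a_j(T)$. Consistency of demand means that

$$D_j=D^\circ+r\Lambda\,\mathbb E[V_j-\bar v(D^\circ)]+r\sum_{l=1}^2\mathbb E\big[a_{jl}(T)\nabla\chi_l(V_j)\big].$$

In particular $D_j-D^\circ=O(r)$. By (A1), it follows that $\mathbb E[V_j-\bar v(D^\circ)]=O(r)$ and $\mathbb E\,\nabla\chi_l(V_j)=e(\chi_l)+O(r)$. Substituting these estimates and the covariance bound gives

$$D_j-D^\circ=r\Big(\sum_l\bar a_{jl}\,e(\chi_l)+O(r+\iota_j)\Big).$$

A Taylor expansion at $D^\circ$ now yields

$$\mathbb E\,\chi_i(V_j)=b(\chi_i)\cdot(D_j-D^\circ)+O(r^2)=r\big((A\bar a_j)_i+O(r+\iota_j)\big). \tag{9}$$

*The reward.* Only the term $r\,a\cdot\chi$ of $\varphi_a$ depends on $a$. Combining (7), (8) and (9),

$$\begin{aligned}\mathbb E[Z_{\tau+1}-Z_\tau]&=r\sum_j\big(a_j(\tau+1)-a_j(\tau)\big)\cdot\mathbb E\,\chi(V_j)\\&=r^2L\Big(\sum_\sigma\Pr(T=\sigma)\big(k(\tau+1-\sigma)-k(\tau-\sigma)\big)+O(r)\Big).\end{aligned}$$

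The increment of $k$ equals $\delta$ for $\sigma=\tau$. It is positive for $\sigma>\tau$ by Lemma 5.2, and it is bounded for $\sigma<\tau$. This proves (5). $\blacksquare$

## Appendix C: Proof of Proposition 5.1

*Parameters.* Take $\delta,C,r_0$ from Lemma 5.3, and let $H=4C_0/(\delta\rho)$ and $C_2=\max(C,C_0)$. Choose an integer $\kappa$ so large that $r=\sqrt{H/\kappa}$ satisfies $r\le r_0$ and $HCr\le\varepsilon$. Put

$$\eta=\min\{\rho/2,\ r,\ \varepsilon/(2C_0)\}.$$

Let $B=\lceil C'\ln(n+2)\rceil$. Here $C'$ is a constant, independent of $n$, large enough that $\kappa C'\ge r^{-2}$ and

$$n\exp\Big(-\frac{\varepsilon^2B}{8(1+\kappa)C_2^2}\Big)\le\eta\qquad\text{for all }n. \tag{10}$$

Add $L=\kappa B$ copies of the non-reciprocal line, so that $r^2L=HB$. Form $N=\lfloor n/B\rfloor$ blocks of $B$ original lines, and leave the remainder unsold. If $N=0$, the null menu proves the claim for large $C_1$. Otherwise Lemma 5.3 applies.

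*The menu.* A user who takes plan $\tau\in\{0,\dots,N\}$ picks one option from $P_j$ on each original line in blocks $1,\dots,\tau$. He also picks one option from $P_{j,\tau}$ on each added line. He pays the prices of these options plus the fee

$$F_\tau=\sum_{j\text{ in blocks }1,\dots,\tau}(s_j-3\varepsilon)-(CL+1).$$

Together with the null option, these choices form a compact menu. Plan 0 gives utility at least $1$, so no user takes the null option.

*Regular users.* Fix an equilibrium. Let $T$ be the chosen plan, let $w_\tau=\Pr(T=\tau)$, and let $V_j$ be the value vector on line $j$. A user's gain from replacing plan $\tau$ by plan $\tau+1$ is

$$\Delta_\tau=\sum_{j\text{ in block }\tau+1}\big(\varphi_{P_j}(V_j)-s_j+3\varepsilon\big)+Z_{\tau+1}-Z_\tau .$$

Equilibrium demands are not random. Hence $\Delta_\tau$ is a sum of $(1+\kappa)B$ independent terms, each with range at most $4C_2$. Call a user *regular* if $\Delta_\tau>\mathbb E\Delta_\tau-\varepsilon B$ for all $\tau<N$. By Hoeffding's inequality and (10), the other users have mass at most $\eta$.

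*Blocks that few users miss.* Suppose that $\Pr(T\le\tau)\le\rho$, and let line $j$ belong to block $\tau+1$. Assign a hypothetical best option of $P_j$ to each user with $T\le\tau$. Together with the actual choices of the other users, this gives a pair $(D',\pi')\in\Gamma_{P_j}(D_j)$ with $\|D'-D_j\|_\infty\le\rho$. Since $P_j$ secures $(s_j,\pi_j)$,

$$\mathbb E\,\varphi_{P_j}(V_j)\ge s_j,\qquad\text{and line }j\text{ earns at least }\pi_j-C_0\Pr(T\le\tau). \tag{11}$$

*Unraveling.* Let $\tau$ be the lowest plan chosen by a positive mass of regular users, and suppose that $\tau<N$. Then $\Pr(T<\tau)\le\eta\le r$, so (5) gives

$$\mathbb E[Z_{\tau+1}-Z_\tau]\ge B(H\delta w_\tau-2\varepsilon).$$

There are two cases.

- If $w_\tau\le\rho/2$, then $\Pr(T\le\tau)\le\rho$. By (11), block $\tau+1$ contributes at least $3\varepsilon B$ to $\mathbb E\Delta_\tau$.
- If $w_\tau>\rho/2$, then $H\delta w_\tau\ge2C_0$, and the block contributes at least $(3\varepsilon-2C_0)B$.

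In both cases $\mathbb E\Delta_\tau\ge\varepsilon B$. Every regular user then has $\Delta_\tau>0$, which contradicts the choice of $\tau$. Hence $\Pr(T<N)\le\eta$.

*Profit.* The average fee is at least $F_N-\eta C_0n$. By (11), each line in a block earns at least $\pi_j-\eta C_0$. The added lines earn at least $-CL$. Fewer than $B$ original lines are unsold, and each has $s_j+\pi_j\le2C_0$. The profit is therefore at least

$$\sum_{j=1}^n(s_j+\pi_j)-3\varepsilon n-2\eta C_0n-2C_0B-2CL-1 .$$

Since $2\eta C_0\le\varepsilon$ and $B,L=O(\ln n)$, the claim follows. $\blacksquare$

## Appendix D: Proof of Proposition 5.2

Different groups do not interact, so it suffices to treat one nested menu for $n$ services. For a value vector $z$, let $U(z)$ be the maximum utility. Let $(x^+(z),p^+(z))$ be the optimal option with the largest allocation, which exists because the menu is compact and nested.

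We first claim that if $z\le z'$ and $(x,p)$ is optimal at $z$, then

$$x\le x^+(z')\quad\text{and}\quad p\le p^+(z'). \tag{12}$$

If $x$ were larger than $x^+(z')$, we would have

$$(x-x^+(z'))\cdot z'\ge(x-x^+(z'))\cdot z\ge p-p^+(z').$$

Then $(x,p)$ would be optimal at $z'$, contrary to the definition of $x^+(z')$. So $x\le x^+(z')$. Optimality at $z$ now gives $p-p^+(z')\le(x-x^+(z'))\cdot z\le0$, which proves (12).

For $y\in[0,1]^n$, let $G(y)=\mathbb E\,U(\theta_1y_1,\dots,\theta_ny_n)$. Let $y^\circ$ maximize

$$G(y)-\frac{\mu\gamma}{1+\gamma}\sum_jy_j^{1+1/\gamma}. \tag{13}$$

Put $D_j^\circ=(y_j^\circ)^{1/\gamma}$. From now on, evaluate $x^+$ and $p^+$ at the values $(\theta_jy_j^\circ)_j$.

Raising $y_j^\circ$ by $t$ increases $G$ by at least $t\,\mathbb E[\theta_jx_j^+]$, because users can keep their options. Maximality therefore implies

$$\mathbb E[\theta_jx_j^+]\le\mu D_j^\circ \tag{14}$$

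when $y_j^\circ<1$. When $y_j^\circ=1$, (14) holds because $x_j^+\le1$.

By (12), $x_j^+$ is nondecreasing in $\theta_j$. Since the types are independent, Chebyshev's association inequality gives $\mu\,\mathbb E\,x_j^+\le\mathbb E[\theta_jx_j^+]$. Thus $\mathbb E\,x^+\le D^\circ$. By (12) again, best responses map the box $\{D:0\le D\le D^\circ\}$ into itself. Kakutani's theorem gives an equilibrium in this box, and by (12) its profit is at most $\mathbb E\,p^+$.

Finally, the maximum of (13) is at least $G(0)\ge0$. Together with (14), this gives

$$\mathbb E\,p^+=\sum_jy_j^\circ\,\mathbb E[\theta_jx_j^+]-G(y^\circ)\le\frac{\mu}{1+\gamma}\sum_j(D_j^\circ)^{1+\gamma}\le\frac{n\mu}{1+\gamma}.\qquad\blacksquare$$
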